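\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{\textbf{Acceleration and the choice of the violated constraint
in convex programming problems with smooth constraints}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
On a non-productive step, a switching method uses the gradient of one violated
constraint. For non-smooth problems any violated constraint is known to give the
optimal rate. We show that for $M$ constraints with $L$-Lipschitz gradients this
choice decides whether acceleration is possible. Let $K=LR^2/\eps$, where $R$ bounds
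the distance to a solution and $\eps$ is the accuracy, and let $M\leqslant K$. If the
oracle reports the first violated constraint in a fixed list, the complexity is
$\min\{M\sqrt K,K\}$ up to logarithmic factors. If it reports the violated constraint
with the least gradient norm, then $O(\log K)$ constraints are enough to force
$\Omega(K)$ calls from every method, even a randomized one. A matching upper bound
holds however the constraint is chosen. For quadratic problems and an arbitrary choice,
the complexity of deterministic methods is $\min\{2^{\Theta(M)}\sqrt K,K\}$ up to a
logarithmic factor.
\end{abstract}

\textbf{Keywords:} switching method, Lipschitz gradient, violated constraint,
non-productive step, acceleration, lower oracle bound.

\section*{Introduction}

Switching methods handle functional constraints without penalties or multipliers. At a
nearly feasible point they use a (sub)gradient of the objective, and elsewhere a
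(sub)gradient of a constraint. The scheme is due to Polyak \cite{Polyak}. Its mirror
descent form appears in \cite{NY}, and versions with adaptive steps and stopping
criteria in \cite{Bay}. Several constraints are usually replaced by their maximum, so
that the method sees the most violated one.

Stonyakin, Alkousa, Stepanov and Barinov \cite{SASB} observed that the maximum is not
needed: their optimal bound $O(\eps^{-2})$ for Lipschitz constraints holds whichever
violated constraint is used. They discuss two particular choices. One is the violated
constraint with the least (sub)gradient norm, which helps their stopping criterion most.
The other is the first violated constraint in a list sorted in advance. The same freedom
was later used for stochastic and relatively Lipschitz problems \cite{Alk,Titov}.

Smooth constraints allow much faster methods. When all their gradients are available,
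the number of iterations is of order $\eps^{-1/2}$, up to logarithms
(\cite{Nest}, Section 2.3; see also \cite{ZL}). Recently it has become clear that a
subgradient of the maximum is also sufficient. Zhang and Sra \cite{ZS} obtained
non-accelerated smooth rates for functions with finitely many unknown smooth pieces.
Lin and Zhang \cite{LZ1} obtained accelerated rates, with a factor equal to the number
of pieces, and extended them to functional constraints \cite{LZ2}. These accelerated
methods compare trial points through the value of the maximum. An oracle that reports
some other violated constraint does not supply this value.

This leads to our question: \emph{can the freedom of choice established in \cite{SASB}
be combined with acceleration?} In general it cannot. For an arbitrary choice we give a
method with the non-accelerated rate $\eps^{-1}$ (Section~\ref{s:any},
Theorem~\ref{t:any}). Our main result is that this rate cannot be improved, already for
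logarithmically many constraints and for the least-norm choice (Section~\ref{s:norm},
Theorem~\ref{t:norm}). The first violated constraint, on the other hand, does permit
acceleration, and we find its complexity up to logarithms (Theorems~\ref{t:first}
and~\ref{t:firstlow}). For quadratic problems we show that logarithmically many
constraints are also necessary for acceleration to be lost completely
(Section~\ref{s:quad}, Theorem~\ref{t:quad}). To our knowledge, the dependence of oracle
complexity on this choice has not been studied. In the lower bounds for sums and maxima
of \cite{WS,CJJS}, the method itself names the function to be evaluated.

\section{Problem statement and auxiliary notions}

Let $f,g_1,\dots,g_M$ be convex functions on the Euclidean space $\R^d$ with
$L$-Lipschitz gradients. We consider the problem
\begin{equation}\label{e:problem}
f(x)\to\min_{x\in\R^d},\qquad g_m(x)\leqslant0,\quad m=1,\dots,M,
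\end{equation}
and assume that it has a solution $x_*$ with $\|x_*\|\leqslant R$. Put $f^*=f(x_*)$.
Let $G\geqslant3LR$ bound the gradient norms of all these functions on the ball
$\|x\|\leqslant2R$. For $0<\eps\leqslant LR^2$ put
\[
K=\frac{LR^2}{\eps}\geqslant1,\qquad \Lambda=\ln\Big(1+\frac{8GR}{\eps}\Big)>3 .
\]
A constraint is \emph{violated} at $x$ if $g_m(x)>\eps$. A point is \emph{productive} if
no constraint is violated there. An \emph{$\eps$-solution} is a productive point with
$f(x)\leqslant f^*+\eps$. No constraint qualification is assumed.

The oracle supplies the information of one step of a switching method. At a productive
point it reports this fact together with $f(x)$ and $\nabla f(x)$. At any other point
it reports $m$, $g_m(x)$ and $\nabla g_m(x)$ for one violated constraint, chosen by one
of the following rules.
\begin{itemize}
\item The \emph{first-violated rule} takes the least index $m$.
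\item The \emph{least-norm rule} takes the least $\|\nabla g_m(x)\|$, with ties broken
by index.
\item Under an \emph{arbitrary rule} the method must succeed however the choices are
made.
\end{itemize}
A method knows $M,L,R,G,\eps$. The complexity of a rule is the least number of oracle
calls that guarantees an $\eps$-solution in every dimension. A randomized method must
succeed on each problem with probability greater than $1/2$. All constants in $O$,
$\Omega$ and $\Theta$ below are absolute.

We shall use the following inequality for a convex function $\varphi$ with
$L$-Lipschitz gradient (\cite{Nest}, Theorem 2.1.5):
\begin{equation}\label{e:coco}
\langle\nabla\varphi(y),y-x\rangle\geqslant\varphi(y)-\varphi(x)
+\frac1{2L}\|\nabla\varphi(y)-\nabla\varphi(x)\|^2 .
\end{equation}
Let $\gamma_\rho$ be the centred Gaussian measure whose covariance is $\rho^2/4$ times
the identity. For a convex set $P$ of positive measure, let $c_\rho(P)$ be the centroid
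of the restriction of $\gamma_\rho$ to $P$. To \emph{cut $P$ with normal $a$} means to
replace $P$ by $\{x\in P:\langle a,x-c_\rho(P)\rangle\leqslant0\}$. We need two known
facts.
\begin{itemize}
\item A cut with $a\neq0$ multiplies $\gamma_\rho(P)$ by a factor between $1/e$ and
$1-1/e$. This is Gr\"unbaum's inequality for log-concave measures \cite{LV}.
\item The $\gamma_\rho$-measure of a finite intersection of symmetric slabs
$\{w:|\langle b_i,w\rangle|\leqslant\beta_i\}$ is at least the product of their
measures. This is \v Sid\'ak's inequality \cite{Sidak}.
\end{itemize}

\section{A cutting-plane method in the case of an arbitrary violated constraint}
\label{s:any}

Algorithm~\ref{a:any} is the centre of gravity method (see \cite{NY}) with a Gaussian
weight. Centroids of log-concave measures were used in a similar way for linear
classification in \cite{GNT}.

\begin{algorithm}[ht]
\caption{Gaussian centres (arbitrary rule)}\label{a:any}
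\begin{algorithmic}[1]
\STATE $\rho=\sqrt{\eps/L}$, \ $N=\lfloor5K+\frac52(M+1)\Lambda\rfloor+1$, \ $P=\R^d$
\FOR{$k=1,\dots,N$}
\STATE call the oracle at $z^k=c_\rho(P)$
\STATE cut $P$, taking the reported gradient as the normal
\ENDFOR
\ENSURE the productive point $z^k$ with the least value of $f$
\end{algorithmic}
\end{algorithm}

The next lemma bounds the number of cuts independently of the dimension.

\begin{lemma}\label{l:cuts}
Let $0<\rho\leqslant R$, and let $Q$ be a finite set of vectors of norm at most $G$.
Suppose that $N$ successive cuts are made, starting from $P=\R^d$. Suppose that the
normal $a\ne0$ and the centroid $z$ of each cut satisfy
\begin{equation}\label{e:deep}
\langle a,z-x_*\rangle\geqslant\rho\|a\|\quad\text{or}\quad
\langle a,z-x_*\rangle\geqslant\frac\eps8+\rho\|a-q\|\ \text{ for some }q\in Q.
\end{equation}
Then $N\leqslant5R^2/\rho^2+\frac52|Q|\Lambda$.
\end{lemma}

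\begin{proof}
For each cut put $b=a$ in the first case and $b=a-q$ in the second. Let $W$ be the
intersection of the $N$ slabs $|\langle b,w\rangle|\leqslant\rho\|b\|$ and the $|Q|$
slabs $|\langle q,w\rangle|\leqslant\eps/8$. By \eqref{e:deep}, the final set $P$
contains $x_*+W$.

A slab of the first kind extends at least two standard deviations to each side, so its
measure exceeds $0.95$. A slab of the second kind extends at least $s=\eps/(4GR)$
standard deviations. Since $s\leqslant1/12$, its measure is at least
$s/2\geqslant e^{-\Lambda}$. By the symmetry of $W$ and \v Sid\'ak's inequality,
\begin{align*}
(1-1/e)^N\geqslant\gamma_\rho(x_*+W)
&=e^{-2\|x_*\|^2/\rho^2}\int_W\cosh\frac{4\langle x_*,w\rangle}{\rho^2}\,d\gamma_\rho(w)\\
&\geqslant e^{-2R^2/\rho^2-|Q|\Lambda}\,0.95^N .
\end{align*}
It remains to take logarithms and use $\ln\frac{0.95}{1-1/e}>\frac25$.
\end{proof}

\begin{theorem}\label{t:any}
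Under an arbitrary rule, Algorithm~\ref{a:any} finds an $\eps$-solution of
\eqref{e:problem} in $O(K+M\Lambda)$ oracle calls.
\end{theorem}

\begin{proof}
It suffices to show that some $z^k$ is an $\eps$-solution. If none is, then the function
$\varphi$ reported at $z=z^k$ always satisfies $\varphi(z)-\varphi(x_*)>\eps$. With
$a=\nabla\varphi(z)$ and $q=\nabla\varphi(x_*)$, inequality \eqref{e:coco} gives
\[
\langle a,z-x_*\rangle>\eps+\frac{\|a-q\|^2}{2L}\geqslant\frac\eps2+\rho\|a-q\|.
\]
In particular $a\neq0$. Lemma~\ref{l:cuts} applies with
$Q=\{\nabla f(x_*),\nabla g_1(x_*),\dots,\nabla g_M(x_*)\}$ and contradicts the choice
of $N$.
\end{proof}

\section{An accelerated method in the case of the first violated constraint}
\label{s:first}

We first turn the objective into one more constraint. For a level $\ell\in\R$ put
$g_{M+1}=f-\ell$, and for $\ell=+\infty$ put $g_{M+1}\equiv0$. Let $m(y)$ be the index
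reported at $y$, with $m(y)=M+1$ at productive points, and put $h(y)=g_{m(y)}(y)$. The
inequality $h(y)\leqslant\eps/2$ means that $y$ is productive and
$f(y)\leqslant\ell+\eps/2$. If $\ell\geqslant f^*$, then $g_m(x_*)\leqslant0$ for all
$m\leqslant M+1$.

A \emph{level test} is a procedure that either fails or returns a point $y$ with
$\|y\|\leqslant2R$ and $h(y)\leqslant\eps/2$, and that never fails when
$\ell\geqslant f^*$. The following reduction is the usual bisection.

\begin{lemma}\label{l:level}
An $\eps$-solution can be found with at most $3\Lambda$ level tests.
\end{lemma}

\begin{proof}
The test with $\ell=+\infty$ returns a productive point $\bar x$. Put
$\ell_+=f(\bar x)$ and $\ell_-=\ell_+-3GR$, so that $\ell_-\leqslant f^*$. Test the
midpoint $\ell$ of $[\ell_-,\ell_+]$. On failure put $\ell_-=\ell$. On success put
$\ell_+=\ell$ and replace $\bar x$ by the returned point. This preserves
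$\ell_-\leqslant f^*$ and $f(\bar x)\leqslant\ell_++\eps/2$. After
$\lceil\log_2(6GR/\eps)\rceil$ such steps, $\ell_+-\ell_-\leqslant\eps/2$.
\end{proof}

Algorithm~\ref{a:first} calls the oracle at convex combinations of a base point $x$ and
the centroid, as accelerated level methods do with their prox-centres \cite{Lan}.
Keeping the base point fixed during a series of cuts is an idea of \cite{LZ1}. We
compare trial points lexicographically: a larger reported index is better, and for equal
indices a smaller value is better. The constraints further down the list may grow
unobserved in the meantime.

\begin{algorithm}[ht]
\caption{Level test (first-violated rule)}\label{a:first}
\begin{algorithmic}[1]
\REQUIRE a level $\ell$; \ $\alpha=(M+1)\Lambda/\sqrt K\leqslant1$
\STATE $\rho=\sqrt{\eps/(4\alpha L)}$, \ $N=\lfloor28(M+1)\Lambda\sqrt K\rfloor+1$, \ $P=\R^d$
\STATE call the oracle at $x=0$; if $h(x)\leqslant\eps/2$, return $x$
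\FOR{$k=1,\dots,N$}
\STATE $z=c_\rho(P)$
\IF{$\|z\|>2R$}
\STATE cut $P$ with normal $z$
\ELSE
\STATE call the oracle at $y=(1-\alpha)x+\alpha z$; if $h(y)\leqslant\eps/2$, return $y$
\IF{$m(y)>m(x)$, or $m(y)=m(x)$ and $h(y)\leqslant(1-\alpha/2)h(x)$}
\STATE $x\leftarrow y$
\ELSE
\STATE cut $P$ with normal $\nabla g_{m(y)}(y)$
\ENDIF
\ENDIF
\ENDFOR
\STATE report failure
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{t:first}
Under the first-violated rule, an $\eps$-solution of \eqref{e:problem} can be found in
$O(M\sqrt K\,\Lambda^2)$ oracle calls.
\end{theorem}

\begin{proof}
If $(M+1)\Lambda>\sqrt K$, apply Theorem~\ref{t:any}. Otherwise, by
Lemma~\ref{l:level}, it suffices to show that Algorithm~\ref{a:first} is a level test.
All points $x,y$ lie in the ball of radius $2R$, and $\rho\leqslant R$ because
$\alpha K\geqslant1$. Suppose that $\ell\geqslant f^*$ and the algorithm fails.

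1) Every base point satisfies $\eps/2<h(x)\leqslant3GR$. The index $m(x)$ never
decreases, and the number of base points with a given index is at most
$1+\frac2\alpha\ln\frac{6GR}\eps\leqslant3\Lambda/\alpha$. Hence there are at most
$3(M+1)\Lambda/\alpha=3\sqrt K$ base points. Let $Q$ consist of the vectors
$\nabla g_m((1-\alpha)x+\alpha x_*)$ for all base points $x$ and all $m\leqslant M+1$.
Then $|Q|\leqslant3(M+1)\sqrt K$.

2) A cut with normal $z$ satisfies
$\langle z,z-x_*\rangle\geqslant R\|z\|\geqslant\rho\|z\|$.

3) Consider a cut with normal $a=\nabla g_m(y)$, where $m=m(y)\leqslant m(x)$. Put
$y_*=(1-\alpha)x+\alpha x_*$ and $q=\nabla g_m(y_*)\in Q$. By convexity,
$g_m(y_*)\leqslant(1-\alpha)g_m(x)$. If $m<m(x)$, the first-violated rule gives
$g_m(x)\leqslant\eps<g_m(y)$. If $m=m(x)$, then $g_m(y)>(1-\alpha/2)g_m(x)$ and
$g_m(x)>\eps/2$. In both cases $g_m(y)-g_m(y_*)>\alpha\eps/4$. Since
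$y-y_*=\alpha(z-x_*)$, inequality \eqref{e:coco} gives
\[
\langle a,z-x_*\rangle>\frac\eps4+\frac{\|a-q\|^2}{2\alpha L}
\geqslant\frac\eps8+\rho\|a-q\|.
\]

Every iteration makes a cut or changes the base point. By Lemma~\ref{l:cuts},
\[
N\leqslant20\alpha K+\tfrac{15}2(M+1)\Lambda\sqrt K+3\sqrt K
\leqslant28(M+1)\Lambda\sqrt K,
\]
which contradicts the choice of $N$.
\end{proof}

\begin{remark}
The rule was used only once: the report at $x$ certifies that no constraint with a
smaller index is violated at $x$. An arbitrary rule gives no such certificate.
\end{remark}

\section{An accelerated method in the case of a few quadratic constraints}
\label{s:quad}

In this section $f,g_1,\dots,g_M$ are polynomials of degree at most two, and the rule is
arbitrary. We keep the notation $g_{M+1}$, $m(y)$, $h(y)$.

Recall Nesterov's method for the maximum of finitely many convex functions with
$L$-Lipschitz gradients (\cite{Nest}, Section 2.3). After a prescribed number
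$O(\sqrt K)$ of iterations it returns a minimizer of this maximum over the ball
$\|x\|\leqslant R$ with accuracy $\eps/4$. Each iteration needs the values and gradients
of all the functions at one point.

For every non-empty $S\subset\{1,\dots,M+1\}$ we start a copy $\mathcal A_S$ of this
method for $\max_{m\in S}g_m$. It issues, one at a time, $O(M\sqrt K)$ \emph{requests}
$(m,y)$ with $m\in S$, each asking for $g_m(y)$ and $\nabla g_m(y)$. It then finishes
with a point $b_S$. We regard $\mathcal A_\emptyset$ as finished, with $b_\emptyset=0$.
We cannot make the oracle answer a particular request, but we can make it answer one of
them.

\begin{algorithm}[ht]
\caption{Level test (quadratic functions, arbitrary rule)}\label{a:quad}
\begin{algorithmic}[1]
\REQUIRE a level $\ell$
\LOOP
\STATE let $D$ be the set of indices in the pending requests of unfinished copies
\STATE for each $m\in D$ choose one pending request $(m,y_m)$
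\STATE $F=\{1,\dots,M+1\}\setminus D$, \ $c(\theta)=b_F+\sum_{j\in D}\theta^j(y_j-b_F)$
\STATE call the oracle at $c(\theta)$ for $(M+1)^2+1$ distinct values of $\theta$, so
small that $\|c(\theta)-b_F\|\leqslant\eps/(4G)$
\STATE if one of these points has $h\leqslant\eps/2$, return it
\STATE if an index from $F$ was reported, report failure
\STATE take an index $m$ reported at least $M+2$ times, and answer the request
$(m,y_m)$ by interpolation
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{t:quad}
For quadratic $f,g_1,\dots,g_M$ and an arbitrary rule, an $\eps$-solution of
\eqref{e:problem} can be found in $O(2^MM^3\sqrt K\,\Lambda)$ oracle calls.
\end{theorem}

\begin{proof}
The copy $\mathcal A_F$ has finished, since otherwise the index of its pending request
would lie in both $F$ and $D$. So $b_F$ is available. All points at which the oracle is
called have norm at most $2R$. If $\ell\geqslant f^*$, then $g_j(b_F)\leqslant\eps/4$
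for $j\in F$, and hence $g_j\leqslant\eps/2$ at these points. In that case the algorithm
cannot report failure.

If the last line of the loop is reached, all reported indices lie in $D$, and one of
them, $m$, occurs at least $M+2$ times. As $\nabla g_m$ is affine,
\[
\nabla g_m(c(\theta))=\nabla g_m(b_F)
+\sum_{j\in D}\theta^j\big(\nabla g_m(y_j)-\nabla g_m(b_F)\big).
\]
This polynomial has degree at most $M+1$, so the reports determine it. Its coefficients
at $\theta^0$ and $\theta^m$ give $\nabla g_m(y_m)$. For any point $c$ at which $m$ was
reported,
\[
g_m(y_m)=g_m(c)+\tfrac12\langle\nabla g_m(c)+\nabla g_m(y_m),y_m-c\rangle .
\]
Thus every round but the last answers one of the $O(2^MM\sqrt K)$ requests, and a round
costs $O(M^2)$ calls. Lemma~\ref{l:level} completes the proof.
\end{proof}

\section{The lower oracle bound in the case of the least gradient norm}
\label{s:norm}

In the lower bounds $f\equiv0$, and unused constraints are identically zero. We take
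$L=\eps=1$ and $R=\sqrt K$. The general case follows on replacing each $g(x)$ by
$\eps g(x\sqrt{L/\eps})$, which does not affect the rules. For $x\in\R^T$ and
$S\subset[T]=\{1,\dots,T\}$, let $x_S$ be obtained from $x$ by setting the coordinates
outside $S$ to zero. The vector of ones is denoted by $\mathbf 1$.

Call a system of constraints on $\R^T$ \emph{slow} for a given rule if there are
$\nu>0$ and a family $\mathcal S\ni\emptyset$ of subsets of $[T]$ with the following
property. Whenever $S\in\mathcal S$, $S\ne[T]$ and $|x_s|\leqslant\nu$ for all
$s\notin S$:
\begin{itemize}
\item some constraint is violated at $x$;
\item there is $S'\in\mathcal S$, with $S\subset S'$ and $|S'\setminus S|\leqslant1$,
such that the constraint chosen at $x$ has the same value and gradient at $x$ and at
$x_{S'}$, and this gradient vanishes outside $S'$.
\end{itemize}
The next lemma adapts the random rotation argument of \cite{WS,CDHS}. The additional
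union bound accounts for the information carried by the choice of the constraint.

\begin{lemma}\label{l:rot}
Let at most $M-1$ convex constraints on $\R^T$ have $1$-Lipschitz gradients, bounded by
$3R$ on the ball of radius $2R$, and a feasible point of norm at most $R$. Let the
system be slow for the first-violated rule or for the least-norm rule. In the latter
case, let the gradients of violated constraints have norm at least $1$. Then every
randomized method for \eqref{e:problem} needs at least $T$ calls under that rule.
\end{lemma}

\begin{proof}
Let $U$ be a uniformly random $d\times T$ matrix with orthonormal columns $U_s$. On
$\R^d$ take the constraints $g_m(U^\top y)$, preceded by
\[
g_0(y)=\min_{\xi}\big\{\tfrac12\max\{\|\xi\|-R,0\}+\tfrac12\|y-\xi\|^2\big\}.
\]
This Moreau envelope is convex, has a $1$-Lipschitz gradient and vanishes for
$\|y\|\leqslant R$. It is violated exactly when $\|y\|>R+9/4$. Its gradient then has
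norm $1/2$, so the rule chooses it. Elsewhere the rule makes the same choice at $y$ as
it does at $U^\top y$ in the original system.

Fix the random bits of a method that calls the oracle at $y^1,\dots,y^{T-1}$ and outputs
$y^T$. A \emph{scenario} is a sequence of indices $m_1,\dots,m_{T-1}$ together with
sets $\emptyset=S_0\subset S_1\subset\dots\subset S_{T-1}\subset[T]$, each adding at
most one element. There are at most $(M(T+1))^T$ scenarios. In a scenario, the $k$-th
call is answered by the data of $g_0$ if $m_k=0$, and otherwise by
\[
m_k,\quad g_{m_k}(x),\quad U\big(\nabla g_{m_k}(x)\big)_{S_k},
\qquad\text{where }x=(U^\top y^k)_{S_k}.
\]
The method is extended arbitrarily to inconsistent answers.

In a fixed scenario, $y^k$ depends only on the columns indexed by $S_{k-1}$. Given these
columns, any other column is uniform on the unit sphere of a subspace of dimension at
least $d-T$. By the standard bound for spherical caps, for $s\notin S_{k-1}$,
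\[
\Pr\big(\|y^k\|\leqslant R+3,\ |\langle U_s,y^k\rangle|>\nu\big)
\leqslant2\exp\Big(-\frac{(d-T)\nu^2}{2(R+3)^2}\Big).
\]
For large $d$, with probability at least $1/2$, this event occurs for no scenario and
no $k,s$.

For such $U$ we show by induction that the true run follows a scenario with all
$S_k\in\mathcal S$, and that no $y^k$ is productive. If $g_0$ is violated at $y^k$, take
$m_k=0$ and $S_k=S_{k-1}$. Otherwise the coordinates of $U^\top y^k$ outside $S_{k-1}$
are at most $\nu$ in absolute value, and $|S_{k-1}|<T$. Slowness then provides a
violated constraint, and the true answer is the scenario answer with $S_k=S'$. Hence
$y^T$ is not an $\eps$-solution. Averaging over the random bits gives a fixed $U$ on
which the method fails with probability at least $1/2$.
\end{proof}

The classical chain construction \cite{Nest} ties each coordinate to the next one. A
method can satisfy these ties approximately by letting the coordinates decay slowly,
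and this limits the length of the chain to order $\sqrt K$. We exclude slow decay by
also requiring the coordinates to be constant on long intervals. An interval that runs
far into the unknown coordinates would reveal them. We therefore use three shifted
systems of intervals at every dyadic scale, so that the oracle can always avoid such an
interval.

For a partition $\Pi$ of $[T]$ into intervals, called blocks, let $C_\Pi\subset\R^T$ be
the subspace of vectors that are constant on each block. Call $\Pi$ \emph{$t$-safe} if
no block contains both $t$ and $t+2$. Equivalently, every block $I$ with $\max I>t+1$
consists of indices greater than $t$.

\begin{lemma}\label{l:part}
Let $T=n2^J$ with integers $n\geqslant1$, $J\geqslant0$. There is a family of at most
$3J+2$ partitions with the following property. If $0\leqslant t<T$ and
$\dist(x,C_\Pi)\leqslant\delta$ for every $t$-safe $\Pi$ in the family, then
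$|x_1-x_{t+1}|\leqslant12\delta\sqrt n$.
\end{lemma}

\begin{proof}
Take first the partitions $\{1,2\},\{3,4\},\dots$ and $\{1\},\{2,3\},\dots$, which are
always safe. They give $\sum_s(x_s-x_{s+1})^2\leqslant4\delta^2$, whence
\begin{equation}\label{e:pairs}
|x_s-x_{s'}|\leqslant2\delta\sqrt{|s-s'|}.
\end{equation}
This settles the case $t\leqslant n$.

For $0\leqslant j<J$ divide $[T]$ into the cells
$\Gamma_{j,i}=\{in2^j+1,\dots,(i+1)n2^j\}$, $0\leqslant i<2^{J-j}$, and put
$\Gamma_{j,-1}=\emptyset$. For $r\in\{0,1,2\}$ define $\Pi_{j,r}$ as follows. The cells
with $i\equiv r\pmod3$ are split into singletons, and each maximal run of the other
cells forms one block. These $3J$ partitions complete the family.

Let $t>n$ and $i_j=\lfloor(t-1)/(n2^j)\rfloor$, so that $i_{j+1}=\lfloor i_j/2\rfloor$,
$i_0\geqslant1$ and $i_J=0$. Let $k<J$ be the last index with $i_k\geqslant1$. Then
$i_k=1$. For $j\leqslant k$ we have $t\in\Gamma_{j,i_j}$. The partition $\Pi_{j,r}$ with
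$r\equiv i_j\pmod 3$ has the block $\{t\}$, so it is $t$-safe. It also has the block
\[
I_j=\Gamma_{j,i_j-2}\cup\Gamma_{j,i_j-1}.
\]
Hence there is a number $c_j$ with $\sum_{s\in I_j}(x_s-c_j)^2\leqslant\delta^2$.

For $j<k$, both $I_j$ and $I_{j+1}$ contain the cell $\Gamma_{j,2i_{j+1}-1}$, which has
$n2^j$ elements. Therefore $|c_j-c_{j+1}|\leqslant2\delta\,2^{-j/2}$. Also $1\in I_k$,
$i_0n\in I_0$ and $0<t+1-i_0n\leqslant n+1$. Passing from $x_1$ to $x_{t+1}$ through
$c_k,\dots,c_0,x_{i_0n}$ and using \eqref{e:pairs}, we obtain
\[
|x_1-x_{t+1}|\leqslant\delta+2\delta\sum_{j\geqslant0}2^{-j/2}+\delta
+2\delta\sqrt{n+1}\leqslant12\delta\sqrt n.\qedhere
\]
\end{proof}

\begin{theorem}\label{t:norm}
Let $M\geqslant4$ and $K\geqslant1600$. At least
\begin{equation}\label{e:low}
\tfrac1{5000}\min\{2^{M/6}\sqrt K,\ K\}
\end{equation}
oracle calls are needed

{\rm(a)} by every deterministic method under an arbitrary rule, even for quadratic
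problems;

{\rm(b)} by every randomized method under the least-norm rule.
\end{theorem}

\begin{proof}
Put
\[
J=\min\Big\{\Big\lfloor\frac{M-4}3\Big\rfloor,
\Big\lfloor\log_2\frac K{1600}\Big\rfloor\Big\},\qquad
n=\Big\lfloor\frac{\sqrt{2^{-J}K}}{40}\Big\rfloor\geqslant1,
\]
and let $T=n2^J$, $\sigma=40\sqrt n$, $x_*=\sigma\mathbf 1$. Then
$\|x_*\|^2=1600n^22^J\leqslant K$. Moreover $T\geqslant2^{J/2}\sqrt K/80$, which is at
least \eqref{e:low}. Below, $\Pi$ ranges over the family of Lemma~\ref{l:part}.

\medskip
(a) Take the constraints $\frac12(x_1-\sigma)^2$ and $\frac12\dist(x,C_\Pi)^2$, which
all vanish at $x_*$. Let $t<T$ and $x_s=0$ for $s>t$. By Lemma~\ref{l:part} with
$\delta=\sqrt2$, either the first constraint or the constraint of some $t$-safe $\Pi$
is violated. Its gradient vanishes outside $[t+1]$, because on each block the gradient
of $\frac12\dist(x,C_\Pi)^2$ equals $x$ minus its mean over that block.

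Compose these constraints with $U^\top$, where $U$ is a $2T\times T$ matrix built during
the run. When the method produces its $k$-th point $y^k$, $k\leqslant T$, choose the
unit column $U_k$ orthogonal to $U_1,\dots,U_{k-1}$ and to $y^1,\dots,y^k$. In the final
problem the coordinates of $U^\top y^k$ with indices $s\geqslant k$ vanish. So the
oracle can report a violated constraint as above, with $t=k-1$, and its answer involves
only $U_1,\dots,U_k$. None of the first $T$ points, the output included, is productive.

\medskip
(b) We modify the constraints so that all violated ones have gradient norm close to $1$,
with a larger norm for those that would reveal too much.

1) \emph{Construction.} Put
\[
\nu=\frac1{2\sqrt T},\qquad\eta=\frac1{\sigma T},\qquad
\omega_s=\frac12\Big(\frac{\eta^2}4\Big)^{T-s}\quad(s\in[T]).
\]
The numbers $\omega_s\leqslant1/2$ increase with $s$, and
$\eta^2\omega_{s+1}=4\omega_s$. Define
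\[
B_\Pi=\Big\{p:\sum_{I\in\Pi}(1-\omega_{\max I})\|p_I\|^2\leqslant1\Big\},\qquad
H_\Pi(w)=\max_{p\in B_\Pi}\Big\{\langle p,w\rangle-\frac12\|p\|^2\Big\}.
\]
The ellipsoid $B_\Pi$ lies between the balls of radii $1$ and $\sqrt2$, and
$\nabla H_\Pi(w)$ is the projection of $w$ onto it. The constraints are $\sigma-x_1$ and
\begin{equation}\label{e:gpi}
g_\Pi(x)=\min\big\{H_\Pi(x-u-v)+\eta\langle\mathbf 1,u\rangle:\
u\in C_\Pi\cap[0,\sigma]^T,\ v\in[-\nu,\nu]^T\big\}-1 .
\end{equation}
There are at most $3J+3\leqslant M-1$ of them. Taking $u=x_*$ and $v=0$ shows that
$g_\Pi(x_*)\leqslant0$. As an infimal convolution with $H_\Pi$, the function $g_\Pi$ is
convex and has a $1$-strongly convex conjugate. Hence its gradient is $1$-Lipschitz.

For given $x$ and $\Pi$, fix a minimizer $(u,v)$ in \eqref{e:gpi} and put $w=x-u-v$.
Then $p:=\nabla g_\Pi(x)=\nabla H_\Pi(w)$, so $\|p\|\leqslant\sqrt2$. The axes of
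$B_\Pi$ are the coordinate axes, so $\operatorname{sign}p_s=\operatorname{sign}w_s$ for
all $s$. The necessary and sufficient optimality conditions in \eqref{e:gpi} say that
$u$ maximizes $\langle p-\eta\mathbf 1,\cdot\rangle$ and $v$ maximizes
$\langle p,\cdot\rangle$ over their respective sets. They imply
\begin{align}
u>0\text{ on a block }I&\ \Longrightarrow\ \sum_{s\in I}p_s\geqslant\eta|I|,
\text{ and so }\|p_I\|\geqslant\eta;\label{e:floor}\\
|x_s|\leqslant\nu&\ \Longrightarrow\ p_s\leqslant0,
\text{ with }p_s=0\text{ if }u_s=0.\label{e:dead}
\end{align}
To check \eqref{e:dead}, note that $p_s>0$ would give $v_s=\nu$ and $w_s\leqslant0$,
while $p_s<0$ gives $v_s=-\nu$ and $0>w_s\geqslant-u_s$.

2) \emph{Violation.} If $g_\Pi(x)\leqslant1$, then
$\|w\|-\frac12\leqslant H_\Pi(w)\leqslant2$, so
\begin{equation}\label{e:near}
\dist(x,C_\Pi)\leqslant\|w\|+\|v\|\leqslant3 .
\end{equation}
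If $g_\Pi(x)>1$, then $H_\Pi(w)>1$, because $\eta\langle\mathbf 1,u\rangle\leqslant1$.
On $B_\Pi$ we have $H_\Pi=\frac12\|\cdot\|^2\leqslant1$. Hence $w\notin B_\Pi$, and $p$
lies on the boundary of $B_\Pi$:
\begin{equation}\label{e:normp}
\|p\|^2=1+\sum_{I\in\Pi}\omega_{\max I}\|p_I\|^2 .
\end{equation}
Thus every violated constraint has gradient norm at least $1$.

3) \emph{Some violated constraint has a small gradient.} Let $0\leqslant t<T$ and
$|x_s|\leqslant\nu$ for all $s>t$. If $\sigma-x_1$ is violated, its gradient has norm
$1$. Otherwise $x_1-x_{t+1}\geqslant\sigma-\frac32>36\sqrt n$. By Lemma~\ref{l:part} and
\eqref{e:near}, $g_\Pi$ is then violated for some $t$-safe $\Pi$. A block $I$ of this
partition with $\max I>t+1$ consists of indices greater than $t$. On such a block
$p\leqslant0$ by \eqref{e:dead}, hence $u=0$ by \eqref{e:floor}, hence $p=0$ by
\eqref{e:dead}. By \eqref{e:normp}, in either case some violated constraint has
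\[
\|p\|^2\leqslant1+2\omega_{t+1}.
\]

4) \emph{The chosen constraint reveals at most one coordinate.} Suppose that a violated
$g_\Pi$ has $u_s>0$ for some $s>t+1$. By \eqref{e:floor} and \eqref{e:normp},
\[
\|p\|^2\geqslant1+\eta^2\omega_{t+2}=1+4\omega_{t+1},
\]
so the least-norm rule does not choose it. The chosen constraint is therefore either
$\sigma-x_1$, which depends only on $x_1$, or some $g_\Pi$ with $u_s=0$ for all $s>t+1$.
In the latter case $p_s=w_s=0$ for these $s$, by \eqref{e:dead}. Replacing $x_s$ and
$v_s$ by zero for $s>t+1$ leaves $u$, $w$ and $\nabla H_\Pi(w)$ unchanged and preserves
the optimality conditions. So the value and the gradient are the same at $x$ and at
$x_{[t+1]}$.

The system is thus slow for the least-norm rule, with
$\mathcal S=\{\emptyset,[1],\dots,[T]\}$. Lemma~\ref{l:rot} completes the proof.
\end{proof}

Theorems~\ref{t:any} and~\ref{t:norm} give the following.

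\begin{corollary}\label{c:norm}
If $K\geqslant1600$ and $3\log_2K\leqslant M\leqslant K/\Lambda$, then the complexity
under the least-norm rule and under an arbitrary rule is $\Theta(LR^2/\eps)$. This holds
for both deterministic and randomized methods.
\end{corollary}

\begin{remark}
In part (a) an oracle call amounts to a projection onto an affine subspace. Suppose that
a system of convex sets is accessed through projections onto an arbitrarily chosen set
at distance more than $\delta$. Plain successive projections stop within $R^2/\delta^2$
steps, since each step reduces the squared distance to $x_*$ by more than $\delta^2$.
Part (a) shows that no deterministic method has a better order, already for
$O(\log(R/\delta))$ affine subspaces.
\end{remark}

\section{The lower oracle bound in the case of the first violated constraint}

We now show that the factor $M$ in Theorem~\ref{t:first} is necessary. In the example,
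each constraint in the second half of the list starts a new chain in every constraint
of the first half.

\begin{theorem}\label{t:firstlow}
Let $M\geqslant3$ and $K\geqslant50$. Under the first-violated rule every randomized
method needs at least $\frac1{200}\min\{M\sqrt K,K\}$ oracle calls.
\end{theorem}

\begin{proof}
Put $A=\min\{\lfloor(M-1)/2\rfloor,\lfloor\sqrt{K/50}\rfloor\}$,
$n=\lfloor\sqrt{K/50}/A\rfloor$, $\sigma=5\sqrt n$ and $\nu=1/(3n)$. The variables are
$\xi_k$ and $x_{i,k,r}$, where $i,k\in[A]$ and $r\in[n]$. Their number $T=A+A^2n$
satisfies
\[
T\geqslant\tfrac12A\sqrt{K/50}\geqslant\tfrac1{200}\min\{M\sqrt K,K\}.
\]
We call $x_{i,k,1},\dots,x_{i,k,n}$ the chain $(i,k)$, and write $x_{i,k,0}=\xi_k$. For
$i,k\in[A]$ define
\[
g_i=\frac18\sum_{j=1}^A\sum_{r=1}^n\max\{x_{i,j,r-1}-x_{i,j,r}-2\nu,\,0\}^2,
\qquad g_{A+k}=\sigma-\xi_k .
\]
These $2A\leqslant M-1$ functions are convex with $1$-Lipschitz gradients. They vanish
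at $x_*=\sigma\mathbf 1$, and $\|x_*\|^2\leqslant50A^2n^2\leqslant K$. Since
$\nabla g_i(x_*)=0$ for $i\leqslant A$, the gradient bound of Lemma~\ref{l:rot} holds.
By the Cauchy--Schwarz inequality,
\begin{equation}\label{e:chain}
\xi_k\geqslant\sigma-1,\quad|x_{i,k,n}|\leqslant\nu\quad\Longrightarrow\quad
g_i\geqslant\frac{(\sigma-2)^2}{8n}>1 .
\end{equation}

A set of \emph{stage} $k\in[A]$ consists of $\xi_1,\dots,\xi_k$, all chains $(i,j)$ with
$j<k$, and an initial segment, possibly empty, of each chain $(i,k)$. The empty set has
stage $0$. Let $\mathcal S$ be the family of all these sets. Take a proper subset
$S\in\mathcal S$ of stage $k$, and a point whose coordinates outside $S$ are at most
$\nu$ in absolute value. There are three cases.

1) The rule chooses $g_i$ with $i\leqslant A$. Obtain $S'$ by adding to $S$ the next
variable of the chain $(i,k)$, if there is one. A term of $g_i$ that involves a variable
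outside $S'$ has both its variables outside $S$. It vanishes together with its gradient,
both at the given point and at its truncation to $S'$.

2) The rule chooses $g_{A+j}$ with $j\leqslant k$. Take $S'=S$.

3) None of $g_1,\dots,g_{A+k}$ is violated. If $k\geqslant1$, then by \eqref{e:chain}
all chains $(i,k)$ lie in $S$. As $S$ is a proper subset, $k<A$. The constraint
$g_{A+k+1}$ is violated and is chosen, and $S'=S\cup\{\xi_{k+1}\}$ has stage $k+1$.

Thus the system is slow, and Lemma~\ref{l:rot} applies.
\end{proof}

Together with Theorems~\ref{t:any} and~\ref{t:first} this gives the following.

\begin{corollary}\label{c:first}
If $K\geqslant50$ and $3\leqslant M\leqslant K$, then the complexity under the
first-violated rule is $\min\{M\sqrt K,K\}$ up to a factor $O(\Lambda^2)$. This holds
for both deterministic and randomized methods.
\end{corollary}

\section{Concluding remarks}

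The two choices discussed in \cite{SASB} have the same worst-case guarantee for
non-smooth constraints. For smooth constraints they are almost quadratically separated.
With $M=\lceil3\log_2K\rceil$, the first-violated rule needs about $\sqrt K$ calls and
the least-norm rule about $K$ (Corollaries~\ref{c:norm} and~\ref{c:first}).

If the gradient norms can be ordered independently of the point, the least-norm rule is
a first-violated rule, and Theorem~\ref{t:first} applies. It also applies to an
implementation that computes the gradients of all violated constraints and keeps them.
The loss in Theorem~\ref{t:norm} comes from passing only the selected gradient to the
method.

Our bounds concern oracle calls in the Euclidean setting, with exact answers and
unrestricted dimension. We have not estimated the arithmetic cost of the centroids.
Exactness matters for the interpolation in Algorithm~\ref{a:quad}, and for
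Theorem~\ref{t:norm}(b), where the gradient norms differ by exponentially small amounts.

One range remains open. For quadratic problems, Theorems~\ref{t:quad}
and~\ref{t:norm}(a) show that acceleration is lost completely only when $M$ reaches
order $\log K$. For general smooth constraints, an arbitrary rule and a fixed
$M\geqslant2$, we do not know where the complexity lies between $\sqrt K$ and $K$.

\end{document}
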